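# The cost of adaptive surrogates for stable Bayesian inverse problems with Gaussian priors and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates that follow the posterior distribution are widely used to save forward model evaluations in Bayesian inversion. We study how much they can save for well-posed nonlinear problems in high dimension. The prior and the noise are Gaussian, and the forward model is globally Lipschitz and Lipschitz stable, with condition number $\kappa$. Error is measured in total variation, averaged over data drawn from the model, and only forward evaluations are counted. For $d$ parameters, $O(d)$ observations and $\kappa\le\sqrt d$, we give an adaptive algorithm that draws a posterior sample with $\exp(\widetilde O(\kappa\sqrt d))$ evaluations. The noise level $\sigma$ enters the exponent only through $\log\log(1/\sigma)$. For large $d$, $4d$ observations, $18\le\kappa\le\sqrt d$ and $\sigma\le(\kappa^2d)^{-1/4}$, every algorithm needs $\exp(c\kappa\sqrt d/\log d)$ evaluations. At smaller noise levels, an algorithm that evaluates the model only before seeing the data needs $(Cd^{3/2}\sigma)^{-d}$.

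## 1. Introduction

An inverse problem asks for the parameters of a model, given noisy measurements of its output. The Bayesian answer is a posterior distribution [2], which is usually explored by sampling. When each evaluation of the forward model is a large simulation, the number of evaluations decides whether the computation is feasible.

A common remedy is to replace the forward model with a surrogate, such as a polynomial chaos expansion built over the prior [3]. Li and Marzouk [1] argued that global accuracy is out of reach for nonlinear models with many parameters, and that it is also unnecessary. They built Hermite expansions over a sequence of Gaussians, which tempering and importance sampling move toward the posterior. Their analysis shows that the objective in each step is estimated consistently, and their evidence for savings is numerical. Later work applied the same principle to reduced models [4], local regression [5] and Gaussian processes [6]; see [7] for a review. This work gives convergence results and posterior-weighted error bounds, but it does not say how the necessary number of evaluations grows with the dimension.

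Results on sampling leave the same question open. Polynomial cost is known when the posterior is locally log-concave and a good initial point is available [8, 9]. Without such a point, local Markov chains can take exponential time [10], and general non-log-concave targets require exponentially many queries [11]. Dimension-free bounds exist in terms of the Lipschitz constant of the log-likelihood [12], but that constant diverges as the noise vanishes.

We therefore ask how many evaluations are needed if all we know is that the problem is well posed. Let $\mathcal B_\kappa$ be the class of maps $G:\mathbb R^d\to\mathbb R^m$ such that
$$\kappa^{-1}|y-y'|\le|G(y)-G(y')|\le|y-y'|\qquad\text{for all }y,y'.$$
Take a standard Gaussian prior and Gaussian noise of standard deviation $\sigma$. Let $T^*$ be the least number of evaluations with which one can sample the posterior, for every $G\in\mathcal B_\kappa$, with data-averaged total variation error $1/4$. For large $d$, $m=4d$, $18\le\kappa\le\sqrt d$ and $e^{-d}\le\sigma\le(\kappa^2d)^{-1/4}$, Theorems 3.4 and 4.1 give
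$$\frac{c\,\kappa\sqrt d}{\log d}\ \le\ \log T^*\ \le\ C\kappa\sqrt d\,\log^5d. \tag{1.1}$$
For fixed $\kappa$, stability thus makes the cost subexponential, with no convexity or higher smoothness, but it does not make the cost polynomial. Adaptivity is essential. At $\sigma=d^{-2}$, every prior-based method needs $\exp(cd\log d)$ evaluations (Proposition 4.2).

Our algorithm keeps the three ingredients of [1]: tempering, importance sampling and localized Hermite expansions. It differs in how it places the Gaussians and in what it expands, which includes local *moments* of the model output. We do not bound the arithmetic performed on the surrogates.

The proofs borrow several ideas. Low-degree approximation after Gaussian smoothing is standard in learning theory [14]. Polynomial approximation of conditional means is used in [15], and comparisons of smoothed laws through their moments appear in [16]. The covariance estimate in the appendix follows Eldan's stochastic localization [17], and weak Poincaré inequalities were derived from typical covariance bounds in [18].

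Section 2 fixes the setting and recalls two tools. Section 3 presents and analyzes the algorithm. Section 4 gives two examples that prove the lower bounds, and Section 5 discusses what remains open.

## 2. Bayesian inference and polynomial chaos

Write $\gamma$ for the standard Gaussian measure in any dimension and $\varphi$ for its density. The parameter $y\in\mathbb R^d$ and the data $z\in\mathbb R^m$ satisfy
$$z=G(y)+\sigma\xi,\qquad y,\xi\sim\gamma\text{ independent}.$$
Put $n=\max\{d,m,2\}$. The letters $c,C$ denote positive absolute constants. Vectors and tensors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ is the operator norm of a matrix.

An algorithm knows $z$, $\sigma$ and $\kappa$. It evaluates $G$ at points that it chooses sequentially, possibly at random, and returns $\hat y$. Its *cost* is the largest number of evaluations that it makes. Its *error* for a given $G$ is
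$$\mathbb E_z\,\mathrm{TV}\big(\mathrm{Law}(\hat y\mid z),\mathrm{Law}(y\mid z)\big)=\mathrm{TV}\big(\mathrm{Law}(\hat y,z),\mathrm{Law}(y,z)\big).$$
It is *prior-based* if it makes all its evaluations before reading $z$.

For $K\ge1$, put $\theta=K^{-1/2}$ and $\rho=(1-\theta^2)^{1/2}$, and define
$$U_Kf(x)=\int f(\rho x+\theta w)\,d\gamma(w).$$
The orthonormal Hermite polynomials satisfy $U_K\Psi_{\mathbf i}=\rho^{|\mathbf i|}\Psi_{\mathbf i}$. Given $0<\delta<1$, let $N=\lceil2K\log(1/\delta)\rceil$ and $T=\lceil(d+1)^N\delta^{-2}\rceil$. The *$(K,\delta)$-expansion* of $f$ is
$$\widetilde f=\sum_{|\mathbf i|\le N}\rho^{|\mathbf i|}\Big(\frac1T\sum_{t=1}^Tf(x_t)\Psi_{\mathbf i}(x_t)\Big)\Psi_{\mathbf i},$$
where the nodes $x_t\sim\gamma$ are independent. If $f$ is vector valued and $|f|\le B$, then
$$\mathbb E\int|\widetilde f-U_Kf|^2d\gamma\le2B^2\delta^2. \tag{2.1}$$
Indeed, truncation contributes at most $\rho^{2N}B^2$, and each of the at most $(d+1)^N$ coefficients has variance at most $B^2/T$.

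We also use importance resampling (compare [13]). Let $\omega$ be the density of a target law with respect to a proposal law, and suppose that $\omega>W$ has target probability $\alpha$. Draw $M$ independent proposals and select one with probability proportional to its weight $\omega_i$. The total variation distance between the selected point and the target is at most
$$\mathbb E\Big|\frac1M\sum_i\omega_i-1\Big|\le\sqrt{W/M}+2\alpha. \tag{2.2}$$
The left side bounds the effect of replacing the normalization $\sum_i\omega_i$ by $M$. The inequality follows by treating the weights above and below $W$ separately.

## 3. Adaptive construction from local moments

A rough calculation shows why pointwise surrogates need to be supplemented. Take $\kappa$ of order one and measure lengths in units of the noise. Stability locates the parameter within distance $\sqrt d$. A Gaussian of width $\tau$ placed at random near such a location is correctly centered with probability about $e^{-d/\tau^2}$. On that Gaussian, a surrogate of degree $N$ costs about $d^N$ evaluations and has squared error $\tau^2d/N$. Correcting this error by importance sampling costs a factor $e^{\tau^2d/N}$. Balancing the three terms gives only the exponent $d^{2/3}$. We remove the last term by approximating the local *law* of the model output.

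### 3.1. Matching local moments

Fix a tolerance $0<\varepsilon\le1/2$ and $1\le\kappa\le\sqrt n$. Set
$$J=\max\{0,\lceil\log_2(1/\sigma)\rceil\},\qquad S=C_0n(J+1)/\varepsilon,\qquad\ell=\log S,$$
$$k=\lceil5\ell\rceil,\qquad\Delta=e^{-C_1\ell^2},\qquad L=(\kappa\sqrt n)^{1/2},\qquad K=(L\ell/c_1)^2.$$
The absolute constants $c_1,C_1,C_0$ are chosen in Section 3.3. The numbers $\rho$ and $\theta$ correspond to this $K$.

Let $\mathcal F$ be the set of $(c_1/\ell)$-Lipschitz maps $F:\mathbb R^d\to\mathbb R^m$ with $|F|\le S^2$. Their moment vectors
$$\mathsf M(F)=\Big(\int F^{\otimes i}d\gamma\Big)_{1\le i\le2k}$$
form a bounded set in a finite-dimensional space. Fix a finite $\mathcal F_0\subset\mathcal F$ whose moment vectors form a $\Delta/3$-net of this set. This choice does not involve $G$.

Let $g$ be $L$-Lipschitz with $|g|\le S^2$. For every $a\in\mathbb R^d$, the map $F_a(w)=g(\rho a+\theta w)$ belongs to $\mathcal F$. Moreover,
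$$\mathsf M(F_a)=U_Kf(a),\qquad f=(g^{\otimes i})_{1\le i\le2k},\qquad|f|\le B:=2S^{4k}.$$
Let $\widetilde f$ be the $(K,\Delta/(BS))$-expansion of $f$. Let $\widetilde F_a$ be the first element of $\mathcal F_0$ whose moment vector is nearest to $\widetilde f(a)$. We call the family $(\widetilde F_a)$ the *moment surrogate* of $g$.

The expansion has degree at most $CL^2\ell^4$, so it costs at most $\exp(CL^2\ell^5)$ evaluations. For $a\sim\gamma$, (2.1) and Markov's inequality give
$$\mathbb P\big(|\mathsf M(\widetilde F_a)-\mathsf M(F_a)|>\Delta\big)\le\mathbb P\big(|\widetilde f(a)-U_Kf(a)|>\Delta/3\big)\le18/S^2. \tag{3.1}$$

### 3.2. Adaptive algorithm

For $0<\tau\le1$, decompose a prior draw into independent parts,
$$y=v+\tau\rho a+\tau\theta w,\qquad v\sim N(0,(1-\tau^2)I),\quad a,w\sim\gamma. \tag{3.2}$$
The law of $v$ given $y$ is $Q(\cdot\mid y)=N\big((1-\tau^2)y,\ \tau^2(1-\tau^2)I\big)$. When $\tau=1$ we have $v=0$, and all densities of $v$ below are read as $1$. Let $[\,\cdot\,]$ denote projection onto the ball of radius $S^2$.

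**Algorithm 1.** Set $\hat y_{-1}=0$ and $M=\lceil\exp(C_2\kappa\sqrt n\,\ell)\rceil$. For $j=0,\dots,J$, carry out the following steps.

1. *Temper.* Put $s=2^{J-j}\sigma$ and $\tau=\min\{1,Ls\}$. Set $z_j=z+(s^2-\sigma^2)^{1/2}\xi_j$ with a fresh $\xi_j\sim\gamma$.
2. *Propose.* Make $M$ independent trials as follows.
   - Draw $v\sim Q(\cdot\mid\hat y_{j-1})$.
   - Build the moment surrogate of $g(x)=[(G(v+\tau x)-G(v))/s]$. Draw $a$ from the density
   $$q_1(a)\propto\varphi(a)\int\varphi\Big(\frac{z_j-G(v)}s-\widetilde F_a(w)\Big)d\gamma(w).$$
   - Put $u=v+\tau\rho a$. Build the $(\sqrt n,S^{-3})$-expansion $\widetilde h$ of $h(w)=[(G(u+\tau\theta w)-G(u))/s]$. Draw $w$ from the density
   $$q_2(w)\propto\varphi(w)\,\varphi\Big(\frac{z_j-G(u)}s-\widetilde h(w)\Big).$$
   - Evaluate $G$ at $y=u+\tau\theta w$. With $\pi_0$ the prior density in (3.2), give $y$ the weight
   $$\frac{\pi_0(v,a,w)\,\varphi\big((z_j-G(y))/s\big)}{Q(v\mid\hat y_{j-1})\,q_1(a)\,q_2(w)}.$$
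3. *Resample.* Choose $\hat y_j$ from the $M$ points with probability proportional to the weights.

Return $\hat y_J$.

Normalizing and sampling $q_1$ and $q_2$ require no further evaluations of $G$.

### 3.3. Convergence analysis

We need stability only down to the size of the noise.

**Assumption 3.1.** For all $y,y'\in\mathbb R^d$:

(a) $|G(y)-G(y')|\le|y-y'|$;

(b) $|y-y'|\le\kappa\big(|G(y)-G(y')|+\sigma\sqrt n\big)$.

Every $G\in\mathcal B_\kappa$ satisfies this assumption. Other Lipschitz constants in (a) are handled by rescaling $G$ and $\sigma$.

For a probability measure $\mu$, write $\mathcal E_\mu(f)=\int|\nabla f|^2d\mu$. Define the defect in its Poincaré inequality by
$$\operatorname{def}_\lambda(\mu)=\sup\{\operatorname{Var}_\mu f-\lambda\mathcal E_\mu(f):\ f\in H^1(\mu),\ |f|\le1\}\in[0,1].$$

**Lemma 3.2.** *There are absolute constants $c_0,R_0>0$ with the following property. Let $R\ge\max\{R_0,d,m\}$. Let $F:\mathbb R^d\to\mathbb R^m$ be $(c_0/\sqrt{\log R})$-Lipschitz, with $|F|\le R$. If $\mu_z$ is the law of $w\sim\gamma$ given $z=F(w)+\xi$, then $\mathbb E\operatorname{def}_2(\mu_z)\le1/R$.*

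The proof is given in the appendix. The lemma implies that local moments determine the local likelihood.

**Proposition 3.3.** *Suppose that $c_1$ is small enough and that $C_0,C_1$ are large enough. If $F,F'\in\mathcal F$ and $|\mathsf M(F)-\mathsf M(F')|\le\Delta$, then the laws of $F(w)+\xi$ and $F'(w)+\xi$ are within $4/S$ in total variation.*

*Proof.* For $t\in[0,1]$, let $p_t$ be the density of $z=tF(w)+\xi$, and put $b_t(z)=\mathbb E[F(w)\mid z]$. Define $p_t'$ and $b_t'$ in the same way from $F'$.

*Reduction to conditional means.* We have $\partial_tp_t=-\operatorname{div}(p_tb_t)$ and $\nabla\log p_t=tb_t-z$. Put $A(t)=\int p_tp_t'/(p_t+p_t')$ and $\alpha=p_t'/(p_t+p_t')$. Then $\nabla\alpha=t\alpha(1-\alpha)(b_t'-b_t)$. The densities have Gaussian tails, so integration by parts gives
$$\frac{dA}{dt}=\int\alpha^2\partial_tp_t+(1-\alpha)^2\partial_tp_t'=-2t\int\alpha(1-\alpha)\frac{p_tp_t'}{p_t+p_t'}|b_t-b_t'|^2.$$
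Also $A(0)=1/2$, and Cauchy–Schwarz gives $\mathrm{TV}(p_1,p_1')^2\le1-2A(1)$. Hence
$$\mathrm{TV}(p_1,p_1')^2\le\int_0^1\!\!\int\min(p_t,p_t')\,|b_t-b_t'|^2\,dz\,dt. \tag{3.3}$$
We now fix $t$ and drop it from the notation.

*Derivatives of $b$.* Let $\mu$ be the law of $w$ given $z$. Define the symmetric tensor polynomials $A_i$, the Appell polynomials of $F$ under $\mu$, by
$$\frac{e^{\langle\zeta,x\rangle}}{\mu(e^{\langle\zeta,F\rangle})}=\sum_{i\ge0}\frac{\langle\zeta^{\otimes i},A_i(x)\rangle}{i!}.$$
Then $\mu(A_i(F))=0$ for $i\ge1$, and $\nabla^kb=t^k\mu(F\otimes A_k(F))$. Comparing coefficients gives
$$x^{\otimes i}=\sum_l\binom il\operatorname{Sym}\big(\mu(F^{\otimes l})\otimes A_{i-l}(x)\big).$$
By induction, $|A_i(x)|\le i!\,(3S^2)^i$ whenever $|x|\le S^2$.

Let $\alpha_i$ be the supremum of $\mu(\langle T,A_i(F)\rangle^2)$ over symmetric tensors $T$ with $|T|=1$, so that $\alpha_0=1$. If $T_l$ denotes the $l$th slice of $T$, then $\partial_{x_l}\langle T,A_i\rangle=i\langle T_l,A_{i-1}\rangle$ and $\sum_l|T_l|^2=1$. The definition of the defect therefore gives, for $1\le i\le k$,
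$$\alpha_i\le2(c_1/\ell)^2i^2\alpha_{i-1}+(3kS^2)^{2k}\operatorname{def}_2(\mu).$$
For small $c_1$, the coefficient of $\alpha_{i-1}$ is at most $1/8$. Take $R=e^{C\ell^2}\ge2\cdot8^k(3kS^2)^{2k}$, and decrease $c_1$ so that Lemma 3.2 applies to $tF$ with this $R$. Then $\mathbb E\alpha_k\le2\cdot8^{-k}$. By Cauchy–Schwarz, $|\nabla^kb|^2\le S^4\alpha_k$.

*Polynomial approximation.* The law $p$ is a $\sqrt2$-Lipschitz image of a standard Gaussian, so it satisfies a Poincaré inequality with constant $2$. Working down from the top degree, choose a polynomial $P_0$ of degree less than $k$ such that $\int\nabla^i(b-P_0)\,p=0$ for all $i<k$. Applying the Poincaré inequality $k$ times gives
$$\int|b-P_0|^2p\le2^k\int|\nabla^kb|^2p\le2S^44^{-k}\le S^{-2}.$$
The same argument applies to $b'$. Let $P$ and $P'$ be the best approximations of degree less than $k$ to $b$ in $L^2(p)$ and to $b'$ in $L^2(p')$. Both have squared error at most $S^{-2}$.

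*Comparison of $P$ and $P'$.* The polynomial $P$ minimizes
$$\mathcal R(Y)=\mathbb E\,r_Y(F(w)),\qquad r_Y(x)=\mathbb E|x-Y(tx+\xi)|^2,$$
over polynomials $Y$ of degree less than $k$. Likewise, $P'$ minimizes the corresponding risk $\mathcal R'$.

Since $\mathcal R(P)\le\mathcal R(0)\le S^4$, some $x_0$ with $|x_0|\le S^2$ satisfies $\mathbb E|P(tx_0+\xi)|^2\le4S^4$. Thus $P(tx_0+\cdot)$ has at most $(m+1)^k$ Hermite coefficients, each of norm at most $2S^2$. By the three-term recurrence, the monomial coefficients of $\Psi_{\mathbf i}$ have absolute sum at most $2^{|\mathbf i|}$. Undoing the shift multiplies this sum by at most $(1+S^2)^k$, and Gaussian moments of order up to $2k$ are at most $(2k)^k$. Hence $r_P$, which has degree at most $2k$, has coefficients of absolute sum at most $e^{C\ell^2}$. The same holds for $r_{P'}$.

For large $C_1$, the risks $\mathcal R$ and $\mathcal R'$ therefore differ by at most $S^{-2}$ at both $P$ and $P'$. It follows that
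$$\int|P-P'|^2p'=\mathcal R'(P)-\mathcal R'(P')\le\mathcal R(P)-\mathcal R(P')+2S^{-2}\le2S^{-2}.$$
Writing $b-b'=(b-P)+(P-P')+(P'-b')$ bounds the inner integral in (3.3) by $12S^{-2}$. ∎

We can now prove the upper bound.

**Theorem 3.4.** *Let $\sigma>0$, $0<\varepsilon\le1/2$ and $1\le\kappa\le\sqrt n$. For suitable absolute constants and every $G$ satisfying Assumption 3.1, Algorithm 1 has error at most $\varepsilon$ and cost at most*
$$\exp\Big(C\kappa\sqrt n\,\log^5\frac{n\log(2+1/\sigma)}{\varepsilon}\Big).$$

*Proof.* In each trial, the moment surrogate costs at most $\exp(C\kappa\sqrt n\,\ell^5)$ evaluations, and $\widetilde h$ costs at most $\exp(C\sqrt n\,\ell^2)$. There are $(J+1)M$ trials, which gives the stated cost.

The variable $z_j$ is an observation of the parameter at noise level $s$. Let $e_j$ be the error of $\hat y_j$ as a posterior sample given $z_j$, and put $e_{-1}=0$. We show that
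$$e_j\le e_{j-1}+C/S, \tag{3.4}$$
with $C$ independent of $C_0$. Since $z_J=z$, taking $C_0$ large then proves the theorem.

Condition on $z_j$ and $\hat y_{j-1}$. Regard a trial as a proposal for $(v,a,w)$ together with the nodes of its two expansions. As the target, take the posterior $\pi$ of $(v,a,w)$ given $z_j$, with independent Gaussian nodes. Up to a factor common to all trials, the weight is the density of the target with respect to the proposal:
$$\omega=\frac{\pi(v\mid z_j)}{Q(v\mid\hat y_{j-1})}\cdot\frac{\pi(a\mid v,z_j)}{q_1(a)}\cdot\frac{\pi(w\mid v,a,z_j)}{q_2(w)}=:\omega_1\omega_2\omega_3.$$
We bound these factors for a draw from the target, averaging also over $z_j$ and $\hat y_{j-1}$. Under this joint law, $(v,a,w)$ has the prior distribution and $z_j=G(y)+s\xi$ with independent $\xi\sim\gamma$.

Put $r=\sqrt n+\sqrt{2\ell}$, so that $r^2\le6n\ell$. A standard Gaussian vector of dimension at most $n$ has norm greater than $r$ with probability at most $1/S$.

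*The first factor.* If $\tau=1$, which includes the case $j=0$, then $\omega_1=1$. Otherwise $\tau=Ls$. Outside an event of probability $e_{j-1}+4/S$,
$$|G(y)-z_j|\le sr,\qquad|z_j-z_{j-1}|\le3sr,\qquad|z_{j-1}-G(\hat y_{j-1})|\le2sr.$$
Assumption 3.1(b) then gives $|y-\hat y_{j-1}|\le7\kappa sr$. Write
$$\omega_1=\frac{\pi(v\mid z_j)}{Q(v\mid y)}\cdot\frac{Q(v\mid y)}{Q(v\mid\hat y_{j-1})}.$$
Given $(y,z_j,\hat y_{j-1})$, the law of $v$ is $Q(\cdot\mid y)$. The first ratio therefore has conditional mean $1$, and the second has conditional mean at most $\exp(|y-\hat y_{j-1}|^2/\tau^2)$. By Markov's inequality,
$$\omega_1\le S^2\exp(294\kappa\sqrt n\,\ell)$$
outside a further event of probability $2/S$.

*The second factor.* Condition on $v$. The projection in $g$ is inactive when $|\rho a+\theta w|\le r$. Hence, by (3.1) and Proposition 3.3, the true and surrogate laws of $(a,z_j)$ are within $C/S$ in total variation, on average over the nodes. The expected distance between their conditional laws given $z_j$ is at most twice this. For any densities $p$ and $q$, the set $\{p>2q\}$ has $p$-measure at most $2\,\mathrm{TV}(p,q)$. Thus $\omega_2\le2$ outside an event of probability $C/S$.

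*The third factor.* Condition on $v$, $a$ and the nodes. Let $h_0$ be $h$ without the projection, and put $\zeta=(z_j-G(u))/s=h_0(w)+\xi$. Let $p$ and $\widetilde p$ be the densities of $h_0(w)+\xi$ and $\widetilde h(w)+\xi$. Then
$$\omega_3=\frac{\varphi(\zeta-h_0(w))}{\varphi(\zeta-\widetilde h(w))}\cdot\frac{\widetilde p(\zeta)}{p(\zeta)}.$$
The second ratio has mean $1$. Given $w$, the first has mean $\exp|h_0(w)-\widetilde h(w)|^2$. Since $\tau\theta\le s$, the map $h$ is $1$-Lipschitz, and so
$$|h(w)-U_{\sqrt n}h(w)|\le|w|/\sqrt n+n^{1/4}.$$
By (2.1), outside an event of probability $C/S$ we have $|w|\le r$, $h_0(w)=h(w)$ and $|\widetilde h(w)-U_{\sqrt n}h(w)|\le1$. Markov's inequality then gives $\omega_3\le S^2\exp(C\sqrt n\,\ell)$ outside a further event of probability $2/S$.

Altogether, $\omega\le W:=\exp(C\kappa\sqrt n\,\ell)$ outside the exceptional events. Choose $C_2$ so that $M\ge WS^2$. The event $\{|z_{j-1}-G(\hat y_{j-1})|>2sr\}$ is decided before stage $j$ and has probability at most $e_{j-1}+1/S$. On this event, bound the resampling error by $1$. On its complement, apply (2.2) conditionally on $z_j$ and the earlier stages. All other exceptional events have total probability at most $C/S$, so averaging gives (3.4). ∎

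## 4. Lower-bound examples

The first example shows that the exponent $\kappa\sqrt d$ is necessary for every algorithm. The second shows what is lost when the evaluation points cannot depend on the data.

### 4.1. A hard problem hidden in a stable one

**Theorem 4.1.** *Let $d$ be sufficiently large, $m=4d$, $18\le\kappa\le\sqrt d$ and $0<\sigma\le(\kappa^2d)^{-1/4}$. Every algorithm with error at most $1/2$ for all $G\in\mathcal B_\kappa$ has cost at least $\exp(c\kappa\sqrt d/\log d)$.*

The model below records a few parameters as shifts of rapidly varying phases. This makes it stable, but the noise erases the shifts, as a one-time pad would. Their posterior is then governed by a random function that is hard to invert.

*Proof.* After rescaling by $2$, it suffices to treat $\sigma\le2(\kappa^2d)^{-1/4}$ and maps with upper and lower Lipschitz constants $2$ and $2/\kappa$.

*Construction.* For a large constant $C_3$, and then a small constant $c_3$, put
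$$p=\Big\lfloor\frac{c_3\kappa\sqrt d}{\log d}\Big\rfloor,\qquad q=\lfloor d/p\rfloor-1,\qquad m'=\lceil C_3p\log p\rceil,$$
$$h=4\pi\sigma\sqrt{m'},\qquad\omega=\frac{\sqrt{8\log d}}\sigma,\qquad\mu=\frac{18}\kappa.$$
For small $c_3$ we have $q\ge d/(2p)$, $m'\le d$, $h\le1/10$ and
$$4h\omega\mu/\sqrt q\le\pi. \tag{4.1}$$

Write $y=(a,b)$ with $a\in\mathbb R^p$, and label $pq$ of the coordinates of $b$ as $b_{jl}$, for $j\le p$ and $l\le q$. Let $\mathsf s$ be the continuous staircase with $\mathsf s(0)=0$ that is constant on each interval $[2ih,(2i+1)h]$, $i\in\mathbb Z$, and has slope $1$ elsewhere. It acts on vectors coordinatewise.

Put $\mathsf e(t)=(\cos t,\sin t)$ and $\phi(t_1,\dots,t_p)=\bigotimes_j\mathsf e(t_j)$. Let $W$ be an $m'\times2^p$ matrix with independent standard Gaussian entries. Define
$$G(a,b)=\big(b,\ \mathsf s(a),\ P(a,b),\ \sigma W\phi(2\pi a/h)\big),\qquad P_{jl}=\omega^{-1}\mathsf e\big(\omega(b_{jl}+\mu a_j/\sqrt q)\big).$$
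This has at most $4d$ outputs; add zero outputs as needed.

*Lipschitz bounds.* The columns of $D\phi$ are orthonormal. Let $\mathcal T$ be the set of unit vectors $\phi(t)$ and $D\phi(t)x$ with $|x|=1$. It can be covered by $(Cp^2/\epsilon)^{2p}$ balls of radius $\epsilon\le1$. By Dudley's entropy bound [20], its Gaussian width $\mathsf w$ is at most $C\sqrt{p\log p}$. The Chevet–Gordon inequality states that $\mathbb E\sup_{x\in\mathcal T}|Wx|\le\sqrt{m'}+\mathsf w$. By Gaussian concentration, this supremum is at most $2\sqrt{m'}$ with probability at least $0.99$.

On this event the last block of $G$ is $1$-Lipschitz. The first two blocks together are $1$-Lipschitz and $P$ is $\sqrt2$-Lipschitz, so $G$ is $2$-Lipschitz.

For the lower constant, write $\delta$ for differences between two parameter values. If $|\delta a_j|\ge4h$, then $|\delta\mathsf s(a_j)|\ge|\delta a_j|/4$. Otherwise, by (4.1), the phases in block $j$ are shifted by at most $\pi$ through the change in $a_j$, and so
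$$\tfrac2\pi\mu|\delta a_j|\le|\delta P_{j\cdot}|+|\delta b_{j\cdot}|.$$
Hence $|\delta y|\le(5+\pi/\mu)|\delta G|\le(\kappa/2)|\delta G|$.

*The phases reveal almost nothing.* Given $a$ and the noisy observation of $b$, the $b_{jl}$ are independent Gaussians with variance at least $\sigma^2/2$. The $i$th Fourier coefficient of each phase modulo $2\pi$ therefore has modulus at most $e^{-i^2\omega^2\sigma^2/4}=d^{-2i^2}$. Replacing all the phases by independent uniform ones changes the law of $(a,W,z)$ by at most $2/d$ in total variation. Call the resulting law $\mathbb P$.

Write $\phi_a=\phi(2\pi a/h)$, and let $\zeta=W\phi_a+\xi$ be the last block of the data divided by $\sigma$. Under $\mathbb P$, all other data can be generated from $\mathsf s(a)$ and independent randomness. An evaluation of $G$ reveals nothing about $W$ beyond one vector $W\phi_{a'}$. Let $\mathbb Q$ be the law obtained from $\mathbb P$ by making $\zeta$ an independent $N(0,2I)$ vector.

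*Few evaluations cannot distinguish the two laws.* Take an algorithm of cost $T$, stopped after $T$ evaluations for every $W$. Add one evaluation at its output $(\hat a,\hat b)$. Let $\Pi$ be the projection onto the span of the at most $T+1$ queried vectors $\phi_{a'}$. Put $t=|\Pi\phi_a|^2$ and $x=W\Pi\phi_a$.

Under $\mathbb Q$, the parameter $a$ is independent of $\Pi$ given $\mathsf s(a)$. With probability at least $1/6$, a coordinate $a_j$ lies in a flat interval of the staircase contained in $[-1,1]$. Its conditional density on that interval is then at least $e^{-1/2}/h$. So the conditional second-moment matrix of $\mathsf e(2\pi a_j/h)$ has norm at most $1-e^{-1/2}/2<0.7$. In all other cases this norm is at most $1$. The coordinates are independent, so
$$\alpha:=\mathbb E_{\mathbb Q}t\le(T+1)\,0.95^p.$$

Now condition on $a$ and on everything the algorithm has seen, including its random seed. Under $\mathbb Q$, successive Gaussian conditioning shows that $W\phi_a$ has law $N(x,(1-t)I)$. In particular, $\mathbb E_{\mathbb Q}|x|^2=m'\alpha$. On these conditioning variables, the likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ is the $N(x,(2-t)I)$ density at $\zeta$ divided by the $N(0,2I)$ density at $\zeta$. Therefore
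$$-\log\Lambda\le t|\zeta|^2+|\zeta||x|+|x|^2.$$
By Cauchy–Schwarz, the two laws of these variables are at total variation distance
$$\mathbb E_{\mathbb Q}(1-\Lambda)_+\le Cm'\sqrt\alpha. \tag{4.2}$$

*A sampler does distinguish them.* Let $E=\{\langle\zeta,W\phi_{\hat a}\rangle\ge m'/2\}$. With the true $a$ in place of $\hat a$, this event has probability at least $0.99$. The error guarantee therefore gives
$$\mathbb P(E)\ge0.99-0.5-0.01-2/d\ge0.4.$$
Under $\mathbb Q$, the nonnegative variable $\sup_{a'}\langle\zeta,W\phi_{a'}\rangle$ has mean at most $\sqrt{2m'}\,\mathsf w$. For large $C_3$, this gives $\mathbb Q(E)\le0.1$. By (4.2), $T+1\ge c\,(m')^{-2}\,0.95^{-p}$, which proves the theorem. ∎

In this example $|a_j-2\mathsf s(a_j)|\le h$. The data thus locate $y$ within $C\kappa\sigma\sqrt d$ with high probability, without any evaluation of $G$. The lower bound holds even though a point estimate of this accuracy is free.

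### 4.2. Prior-based designs

**Proposition 4.2.** *There is an absolute constant $C$ with the following property. Let $d$ be sufficiently large, $m\ge d$, $\kappa\ge3$ and $Cd^{3/2}\sigma\le1$. Every prior-based algorithm with error at most $1/4$ for all $G\in\mathcal B_\kappa$ has cost at least $(Cd^{3/2}\sigma)^{-d}$.*

*Proof.* We use the classical device of bumps with random signs. Extra outputs can be set to zero, so take $m=d$. After rescaling, we may use maps with Lipschitz constants between $1/2$ and $3/2$.

Put $t=5\sigma\sqrt d$ and $h=1600\,dt\le1$. Divide $\mathbb R^d$ into cubes of side $h$ and give each an independent random sign. Let $\epsilon(y)$ be the sign of the cube containing $y$, and let $D(y)$ be the distance from $y$ to the boundary of that cube. The map
$$G(y)=y+\epsilon(y)\min\{t,D(y)/2\}\,e_1$$
has the required constants.

The set $\{D<4t\}$ has prior mass at most $16dt/h=0.01$. Outside it, the density of $G(y)$ is a translate of $\varphi$ by $\pm te_1$. So for each choice of signs, the law of $G(y)$ is within $0.02$ of $\gamma$. At this price, replace the data by $z=y'+\sigma\xi$, where $y'\sim\gamma$ is independent of the signs.

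The true parameter satisfies $|z-G(y)|\le2\sigma\sqrt d$ with probability at least $0.99$. After the replacement, the output $\hat y$ must therefore satisfy this inequality with probability at least $0.72$. Suppose that it does, and also that $D(y')\ge4t$ and $|\xi|\le2\sqrt d$. Then $|\hat y-y'|<2t$, and hence
$$|\hat y+\epsilon(y')te_1-y'|<t.$$
This holds for at most one value of $\epsilon(y')$. That sign is a fair coin given everything else, unless the cube of $y'$ was queried. With $T$ evaluations made before reading the data, the cube is queried with probability at most $T(h/\sqrt{2\pi})^d$. Thus
$$0.72\le0.02+\tfrac12+T(h/\sqrt{2\pi})^d,$$
and so $T\ge h^{-d}$. ∎

## 5. Conclusions

For Lipschitz-stable problems with Gaussian priors and noise, in the range stated before (1.1), the logarithm of the number of forward evaluations needed for a posterior sample is $\kappa\sqrt d$ up to logarithmic factors. The strategy proposed in [1] reaches this exponent once its surrogates are extended to local moments. No prior-based method can do so at small noise and fixed $\kappa$.

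The guarantee is an average over data drawn from the model, and it says nothing about a prescribed data vector. It counts evaluations only, and sampling the surrogate posteriors may take far longer. A factor of $\log^6d$ also separates the two exponents in (1.1). It would be useful to close this gap, and to find conditions on particular differential equations that rule out the hidden structure of Section 4.1.

## Appendix. Proof of Lemma 3.2

Notation in this appendix is local. Fix $d,m\le R$. Let $\mathsf P(\eta,\lambda,\delta)$ be the statement that $\mathbb E\operatorname{def}_\lambda(\mu_z)\le\delta$ for every $\eta$-Lipschitz $F:\mathbb R^d\to\mathbb R^m$ with $|F|\le R$.

Put $K=800$, with $\rho$ and $\theta$ as in Section 2. Suppose that
$$X\ge R,\qquad1/X\le\eta\le1,\qquad\lambda\le2,\qquad x:=130\,\theta\eta\sqrt{\log X}\le\frac1{4K}.$$
Steps 1–4 prove that, for large $R_0$,
$$\mathsf P(\theta\eta,\lambda,X^{-200})\ \Longrightarrow\ \mathsf P(\eta,\lambda e^{4Kx},X^{-1}). \tag{A.1}$$
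Step 5 iterates this implication.

**Preliminaries.** Let $z_s=sF(w)+B_s$ for $0\le s\le1$, where $B$ is a Brownian motion. The law of $w$ given the path up to time $s$ is
$$\mu_s\propto e^{H_s}\gamma,\qquad H_s=\langle z_s,F\rangle-s|F|^2/2.$$
This is the posterior for the map $\sqrt sF$. The event $\Omega_0=\{\sup_s|z_s|\le2X\}$ fails with probability at most $4Xe^{-X/2}$. On $\Omega_0$, the function $H_s$ is $3X$-Lipschitz. Integration by parts then gives $\mu_s(|w|^4)\le(d+2)\mu_s(|w|^2)+3X\mu_s(|w|^3)$, and so
$$\mu_s(|w|^4)^{1/4}\le4X. \tag{A.2}$$

Truncating $f$ to $[-M,M]$ lowers its variance by at most $4\mu(f^4)/M^2$. Optimizing over $M$ gives
$$\operatorname{Var}_\mu f\le2\mathcal E_\mu(f)+4\sqrt{\operatorname{def}_2(\mu)\,\mu(f^4)}. \tag{A.3}$$

**Step 1: a covariance bound.** Assume the left side of (A.1), and put $\eta'=\theta\eta\ge X^{-2}$. We claim that for every $\eta'$-Lipschitz $F$ with $|F|\le R$,
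$$\mathbb P\big(\|\operatorname{Cov}_{\mu_1}(w)\|>1+x\big)\le X^{-100}. \tag{A.4}$$

By Itô's formula, $d\mu_s(f)=\operatorname{Cov}_{\mu_s}(f,F)\cdot dW_s$, where $dW_s=dz_s-\mu_s(F)\,ds$ defines a Brownian motion in the filtration of $z$. Let bars denote centering under $\mu_s$, and put $T_l=\mu_s(\bar w\bar w^{\top}\bar F_l)$. Then
$$d\operatorname{Cov}_{\mu_s}(w)=\sum_lT_l\,dW_s^l-\operatorname{Cov}_{\mu_s}(w,F)\operatorname{Cov}_{\mu_s}(F,w)\,ds.$$
Thus $\operatorname{Cov}_{\mu_1}(w)\preceq I+Y_1$, where $Y$ is the martingale part.

Put $\Gamma_s=\|\sum_lT_l^2\|$. By duality and Cauchy–Schwarz,
$$\Gamma_s\le\|\operatorname{Cov}_{\mu_s}(w)\|\ \sup_{|U|=1}\operatorname{Var}_{\mu_s}(\bar w^{\top}U\bar F).$$
On $\Omega_0$, (A.2) gives $\Gamma_s\le X^7$.

Suppose in addition that $\operatorname{def}_2(\mu_s)\le X^{-40}$. For the functions used next, the last term in (A.3) is then at most $X^{-4}\le\eta'^2$. Linear functions of $w$ and of $F$ give $\operatorname{Cov}(w)\preceq3I$ and $\operatorname{Cov}(F)\preceq3\eta'^2I$. The gradient of $\bar w^\top U\bar F$ is $U\bar F+DF^\top U^\top\bar w$, so this function has energy at most $12\eta'^2$ and variance at most $25\eta'^2$. Hence $\Gamma_s\le75\eta'^2$.

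The set of times at which $\operatorname{def}_2(\mu_s)>X^{-40}$ has expected length at most $X^{-160}$. Its length exceeds $X^{-11}$ with probability at most $X^{-149}$. Outside this event and $\Omega_0^c$, we have $\int_0^1\Gamma_s\,ds\le76\eta'^2$.

We finish with the usual trace-exponential argument (compare [21]). For symmetric matrices, the second derivative of $\operatorname{tr}e^Y$ in direction $T$ is at most $\operatorname{tr}(e^YT^2)$. So for $\beta>0$, the process $\operatorname{tr}(e^{\beta Y_s})\exp(-\frac{\beta^2}2\int_0^s\Gamma)$ is a nonnegative supermartingale starting at $d$. Optimizing over $\beta$ gives
$$\mathbb P\Big(\lambda_{\max}(Y_1)>x,\ \int_0^1\Gamma\le76\eta'^2\Big)\le d\,e^{-x^2/(152\eta'^2)}\le X^{-110}.$$
This proves (A.4).

**Step 2: relaxation of the coarse variable.** Now let $F$ be $\eta$-Lipschitz. Write $w=\rho u+\theta w'$ with independent $u,w'\sim\gamma$. Let $N=\lceil X^5\rceil$, and let $\nu_i=e^{-V_i}du$ be the law of $u$ given the path up to time $i/N$. The sequence $(\nu_i)$ is a measure-valued martingale with $\nu_0=\gamma$. Differentiating the Gaussian convolution gives
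$$\nabla^2V_i(u)=KI-(K-1)\operatorname{Cov}(w'\mid u,z_{i/N}).$$

Let $\mathcal N_i$ be the set of $u$ at which this covariance has norm greater than $1+x$. Given $u$, the map $w'\mapsto\sqrt{i/N}\,F(\rho u+\theta w')$ is $\eta'$-Lipschitz. So (A.4) gives $\mathbb E\nu_i(\mathcal N_i)\le X^{-100}$. Outside $\mathcal N_i$, we have $\nabla^2V_i\succeq\chi I$, where $\chi=1-Kx\ge3/4$. On $\Omega_0$, the bound (A.2) applies to $w'$ for every $u$, so that $-16X^3I\preceq\nabla^2V_i\preceq KI$ everywhere.

Let $\Omega$ be the part of $\Omega_0$ on which, for all $i$,
$$\nu_i(\mathcal N_i)\le X^{-50},\qquad\tfrac12\le d\nu_{i+1}/d\nu_i\le2.$$
The second condition holds whenever all increments of $B$ on the grid have norm at most $X^{-3/2}$, since consecutive functions $H_s$ then differ by at most $3X^{-1/2}$. Hence $\mathbb P(\Omega^c)\le X^{-40}$.

Put $\vartheta=X^{-20}$ and $\lambda'=1/\chi+1/X\le2$, and write $\mathcal E_i=\mathcal E_{\nu_i}$. We claim that on $\Omega$, every $f\in H^1(\nu_i)$ with values in $[0,1]$ admits a $g$ with values in $[0,1]$ such that
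$$\mathcal E_i(g)\le\vartheta^2,\qquad\nu_i\big((f-g)^2\big)\le\lambda'\mathcal E_i(f)+\vartheta^2. \tag{A.5}$$

Let $P_t$ be the semigroup generated by $\Delta-\nabla V_i\cdot\nabla$, and put $e(t)=\mathcal E_i(P_tf)$, which is nonincreasing. We use two standard facts for potentials with bounded Hessian [19].

- The integrated Bochner formula gives $e'(t)\le-2\nu_i(\langle\nabla^2V_i\nabla P_tf,\nabla P_tf\rangle)$.
- If $\nabla^2V_i\succeq-\beta I$ and $0\le f\le1$, the reverse local Poincaré inequality [19, Theorem 4.7.2] gives $|\nabla P_tf|^2\le\beta/(1-e^{-2\beta t})\le\beta+1/(2t)$.

For $t\ge t_0=1/(2X)$, they give $|\nabla P_tf|^2\le17X^3$ and $e'\le-2\chi e+X^{-43}$. Therefore
$$e(t)\le e^{-2\chi(t-t_0)}\min\{e(0),17X^3\}+X^{-43}.$$
Take $g=P_Xf$. By the spectral theorem, $\nu_i((f-g)^2)\le\nu_i(f^2)-\nu_i(g^2)=2\int_0^Xe$. This proves (A.5).

**Step 3: no bottleneck forms.** Property (A.5) would still allow $\nu_i$ to have several isolated modes. The martingale property excludes this. Define
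$$\beta_i=\sup\big\{\min\big(\nu_i(g>1),\nu_i(g<0)\big):\ \mathcal E_i(g)<\vartheta\big\},\qquad\epsilon=1000\vartheta.$$
On $\Omega$, we have
$$\mathcal E_i(f)\le50\vartheta\ \Longrightarrow\ \min\big(\nu_i(f\ge1),\nu_i(f\le0)\big)\le\beta_i+\epsilon. \tag{A.6}$$
To see this, truncate $f$ to $[0,1]$, take $g$ from (A.5), and use $3g-1$ in the definition of $\beta_i$. The set $\{|f-g|\ge1/3\}$ has measure at most $\epsilon$.

Each $\nu_i$ has density bounded above and below with respect to $\gamma$. Since the inequalities defining $\beta_i$ are strict, the supremum may be taken over a fixed countable dense subset of $H^1(\gamma)$. We can therefore choose a function $g_i$, measurably in $z_{i/N}$, that attains the supremum to within $\epsilon$. Replacing $g_i$ by $1-g_i$ if necessary, assume that $\nu_i(g_i\le1/2)\ge1/2$. Put
$$E_i=\{g_i>1\},\qquad q_i=\nu_i(E_i)\ge\beta_i-\epsilon.$$
The Gaussian Poincaré inequality gives $q_0\le8\vartheta$.

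Suppose that $\Omega$ occurs and $q_i\le1/10$. Each $g\in\{g_i,g_{i+1}\}$ satisfies $\mathcal E_i(g)\le2\vartheta$ and $\nu_i(g\le1/2)\ge1/4$. Applying (A.6) to $4g-2$ gives $\nu_i(g\ge3/4)\le1/8$.

The function $f=4\max(g_i,g_{i+1})-3$ thus satisfies $\nu_i(f\le0)\ge3/4$ and $\mathcal E_i(f)\le48\vartheta$. Applying (A.6) again gives $\nu_i(E_i\cup E_{i+1})\le q_i+2\epsilon$. Hence $\nu_{i+1}(E_{i+1}\setminus E_i)\le4\epsilon$, and
$$q_{i+1}\le\nu_{i+1}(E_i)+4\epsilon.$$

Given the path up to time $i/N$, the term $\nu_{i+1}(E_i)$ has mean $q_i$. Let $T$ be the first index with $q_i>1/10$. Summing over $i<T\wedge N$ gives
$$\mathbb Eq_{T\wedge N}\le8\vartheta+N\big(4\epsilon+\mathbb P(\Omega^c)\big)\le CX^{-15}.$$
Since $q_N\le10q_{T\wedge N}$, we obtain $\mathbb E\beta_N\le X^{-14}$.

On $\Omega$, take $f$ and $g$ as in (A.5) with $i=N$, and let $g_*$ be a median of $g$. Applying (A.6) to $\pm X^7(g-g_*)$ gives $\operatorname{Var}_{\nu_N}g\le X^{-14}+2(\beta_N+\epsilon)$. Both functions take values in $[0,1]$, so
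$$\operatorname{Var}_{\nu_N}f\le\nu_N\big((f-g)^2\big)+3\sqrt{\operatorname{Var}_{\nu_N}g}.$$
Rescaling to $[-1,1]$ and taking expectations gives
$$\mathbb E\operatorname{def}_{\lambda'}(\nu_N)\le X^{-6}. \tag{A.7}$$

**Step 4: combining the two variables.** Let $f$ be Lipschitz with $|f|\le1$; by density, such functions suffice. Let $\psi(u)$ and $\mathcal V(u)$ be the mean and variance of $f(w)$ given $(u,z_1)$. Then
$$\nabla\psi=\sqrt{K-1}\,\operatorname{Cov}(f,w'\mid u,z_1).$$
On $\Omega$, it follows that $|\nabla\psi|^2\le(K-1)(1+x)\mathcal V+16X^3\mathbf 1_{\mathcal N_N}$. The law of total variance gives
$$\operatorname{Var}_{\mu_1}f\le\lambda'(1+x)K\,\nu_N(\mathcal V)+32X^{-47}+\operatorname{def}_{\lambda'}(\nu_N).$$
Moreover,
$$\mathcal V(u)\le\frac\lambda K\,\mathbb E\big[|\nabla f|^2\mid u,z_1\big]+\operatorname{def}_\lambda\big(\mathrm{Law}(w'\mid u,z_1)\big),$$
and the last term has mean at most $X^{-200}$ by hypothesis.

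None of the error terms depends on $f$. By (A.7), their expectations and $\mathbb P(\Omega^c)$ sum to at most $1/X$. Since $1/X\le Kx\le1/4$, we also have $\lambda'(1+x)\le e^{4Kx}$. This proves (A.1).

**Step 5: iteration.** Put $\eta_j=\theta^jc_0/\sqrt{\log R}$ and $X_j=R^{200^j}$. Then $\eta_j\sqrt{\log X_j}=c_02^{-j}$. Choose $c_0$ so small that the corresponding numbers $x_j$ satisfy $\prod_je^{4Kx_j}\le4/3$. Then choose $R_0$ so large that $\eta_j\ge1/X_j$ for all $j$.

It remains to start the induction. Suppose that $\mu\propto e^H\gamma$, where $H$ is bounded and $h$-Lipschitz with $h<2$. Apply the Gaussian Poincaré inequality to $(f-c)e^{H/2}$, with $c$ chosen to make this function have mean zero. The triangle inequality gives
$$\operatorname{Var}_\mu f\le(1-h/2)^{-2}\mathcal E_\mu(f).$$
For an $\eta_j$-Lipschitz $F$, with probability at least $1-1/X_j$ the posterior has this form with $h\le\eta_j(3R+\sqrt{2\log X_j})$. This bound tends to zero as $j\to\infty$. Hence $\mathsf P(\eta_j,3/2,1/X_j)$ holds for some large $j$. Applying (A.1) $j$ times gives $\mathsf P(\eta_0,2,1/R)$. ∎
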